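# Age and Backlog: When to Query and When to Submit Jobs to a Markov Machine with a Buffer of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shared compute unit that alternates between free and busy states is known as a Markov machine (MM). A job sent to it earns a revenue if it is free and incurs a penalty if it is busy. For a unit-sized buffer and uncontrolled Poisson sampling, Liyanaarachchi and Ulukus showed that the best stationary submission rule is a threshold policy or a switching policy in the age of the estimate. We keep their two-state MM and Poisson job arrivals, and solve the problem for every finite buffer size $K$, over all causal policies, jointly with the timing of additional queries bought at a fixed price. We show that there is a *critical backlog*: the optimal submission rule is a switching policy below it and a threshold policy from it onward. The switching ages are nondecreasing in the backlog, the thresholds are nonincreasing, and the whole policy follows from a recursion of scalar equations. We also find the optimal revenue of an unlimited buffer. Without paid queries, a buffer of size $K$ earns at least a fraction $K/(K+1)$ of this revenue. With paid queries, it earns at least half. Both constants are the best possible for every $K$.

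## I. Introduction

Compute units are often shared by users who cannot see each other's load. A user must then decide when to hand over a job from status reports that may be outdated. Submitting too early risks a collision with another job, while submitting too late leaves the unit idle and lets the user's own buffer overflow.

Liyanaarachchi and Ulukus [1] studied this trade-off for a Markov machine (MM) that is fed by a resource allocator (RA). Their main result [1, Theorems 3 and 4] is that the best stationary rule takes one of two forms. A *threshold policy* submits at once on a free estimate, and submits on a busy estimate once that estimate is old enough. A *switching policy* submits only on a free estimate that is young enough. In that result, the RA stores a single job and has no control over the sampling times. The joint design of sampling and submission is left open in [1].

In this work, we remove both restrictions. The RA stores up to $K$ jobs and, in addition to any Poisson samples, may buy an exact query at any time for a fixed price. The analysis of [1] does not carry over directly, since a submission no longer empties the buffer, and the value of waiting depends on the jobs that arrive meanwhile. We obtain the following results.

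1. For every finite $K$, we find a query and submission policy that is optimal among all causal policies (Theorem 1). It is computed from monotone scalar equations (Lemma 1). This solves the joint problem of [1] in its priced form.
2. At each backlog, at most three break points describe the policy, and the submission regions grow with the backlog (Theorem 2). The two forms found in [1] lie on the two sides of a critical backlog (Theorem 3), and both can occur in the same system. The result of [1] is the case of $K=1$ with no paid queries.
3. We find the optimal revenue of an unlimited buffer (Theorem 4) and the exact worst-case share of it that a buffer of size $K$ retains (Theorem 5). This share is $K/(K+1)$ without paid queries. With paid queries, it is $1/2$ for every $K$.

## II. Related Work

The work in [2] allocates sampling rates among several MMs, with each job submitted or discarded on arrival. The work in [3] considers tracking and job assignment in discrete time under an age of incorrect information metric. The work in [4] allows unlimited queues and a sampling cost. There, a job is submitted only after a sample shows that the MM is free, and the authors propose two policies for an age-based metric and give sufficient conditions for stability. The recent survey [5] presents revenue maximization through the unit-buffer result of [1].

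Several of our tools have precedents. For partially observed two-state systems with costly inspection, the use of convexity to obtain at most four decision regions goes back to Ross [6]. Related policies appear for Gilbert–Elliott channels in [7]. The work in [8] adds a battery, which plays a role similar to our buffer. For a discounted discrete-time model, it obtains battery-dependent belief thresholds and evaluates them numerically. The interval structure in our Theorem 2 uses the same convexity argument.

Proving monotonicity through first passage problems from one queue length to the next lower one follows Stidham and Weber [9]. A recursion driven by a trial value of the average reward is used in [10]. The constant $K/(K+1)$ is familiar as the acceptance probability of a critically loaded $M/M/1/K$ queue, and guarantees of a similar kind appear in queue pricing [11]. These queueing works concern fully observed systems.

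The closest work to ours is [1], from which we take the model, the two policy types and the bisection on the revenue. What we add is the solution for general $K$ with paid queries, the ordering in the backlog, the backlog-dependent threshold formula, and the sharp buffer guarantees.

## III. System Model

The MM moves from free to busy at rate $\alpha>0$ and from busy to free at rate $\beta>0$. Jobs reach the RA as a Poisson process of rate $\lambda>0$. The RA sees every arrival and stores up to $K$ jobs. An arrival that finds the buffer full is lost. We call the number $n$ of stored jobs the *backlog*. As in [1], there is no holding cost.

A job submitted to a free MM earns $r>0$ and makes the MM busy. A job submitted to a busy MM is discarded at a penalty $c>0$. Thus, the MM is known to be busy after every submission.

The RA receives samples at no cost according to a Poisson process of rate $\mu\ge0$. It may also buy a query at any time for a price $q\in(0,\infty]$. Samples and queries reveal the state exactly and instantly. The two Poisson processes and the internal clocks of the MM are independent. The value $q=\infty$ means that paid queries are unavailable, and $\mu=0$ means that the RA chooses all sampling times.

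A *causal policy* queries and submits at stopping times of the RA's observations. It may randomize, and it takes finitely many actions in expectation on bounded intervals. Let $S(t)$, $D(t)$ and $N_q(t)$ count the successful submissions, failed submissions and paid queries by time $t$. The average revenue per arriving job is
$$R=\limsup_{t\to\infty}\frac{\mathbb E[rS(t)-cD(t)-qN_q(t)]}{\lambda t}.\tag{1}$$
For the policies considered in [1], this agrees with the objective used there. Let $R_K$ be the supremum of (1) over causal policies, and let $R_\infty$ be the supremum when the buffer is unlimited and initially empty.

Let $\sigma=\alpha+\beta$, $\pi=\beta/\sigma$ and $\nu=\lambda+\mu$. The *belief* $p$ is the conditional probability that the MM is free. After $t$ time units without an observation, it becomes
$$\phi_t(p)=\pi+(p-\pi)e^{-\sigma t}.\tag{2}$$
The *estimate* is the last known state of the MM, and its *age* $u$ is the time since that state was known. A busy estimate gives the belief $\phi_u(0)<\pi$, and a free estimate gives $\phi_u(1)>\pi$.

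Throughout, we assume that
$$\mu>0\quad\text{or}\quad \pi r>\min\{q,(1-\pi)c\}.\tag{3}$$
If (3) fails, no policy has positive average revenue (see Appendix D), and doing nothing is optimal.

## IV. Main Results

We value each stored job separately. Suppose that a job is worth $x\in[0,r]$ when the MM is known to be busy. Define
$$\ell(p)=rp-c(1-p),\quad m_x(p)=rp+x(1-p),\quad G_x=\max\{\ell,\ m_x-q\}.\tag{4}$$
Here, $\ell$ is the value of submitting, and $m_x$ is the value of observing the MM and submitting only if it is free. For a trial revenue $\theta\ge 0$ and a continuous function $F$ on $[0,1]$, let
$$T_{\theta,x}F(p)=\max_{\tau\in[0,\infty]}\Big\{\int_0^\tau e^{-\nu t}\,[\mu m_x+\lambda F-\lambda\theta](\phi_t(p))\,dt+e^{-\nu\tau}G_x(\phi_\tau(p))\Big\}.\tag{5}$$
This is the value of the best waiting time when time costs $\lambda\theta$ per unit and an arrival leads to the value $F$. Finally, with $U\sim Exp(\nu)$, let
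$$\mathcal EF=(1-\omega)\,\mathbb E[F(\phi_U(0))]+\omega\,\mathbb E[F(\phi_U(1))],\qquad \omega=\frac{\beta\mu}{\nu(\sigma+\lambda)}.\tag{6}$$

We look for a number $\theta$ and functions $W_1,\dots,W_K$ such that
$$W_n=T_{\theta,d_n}F_n,\qquad d_n=W_n(0),\qquad \theta=\mathcal EW_1,\tag{7}$$
where $F_n=W_{n+1}+d_n$ for $n<K$, and $F_K=W_K$. One may read $W_n$ as the revenue, net of the cost of time, until the backlog first falls from $n$ to $n-1$. After an arrival, the backlog can return to $n$ only through a submission, which resets the belief to $0$. This explains the form of $F_n$.

**Theorem 1.** *For every finite $K$, the system (7) has a solution with $0<\theta\le r$ and convex nondecreasing functions satisfying*
$$\max\{0,\ell\}\le W_K\le\dots\le W_1\le r.\tag{8}$$
*For any such solution, $R_K=\theta$, and the following policy is optimal among all causal policies. With an empty buffer, wait. At backlog $n\ge1$ and belief $p$, submit a job if $W_n(p)=\ell(p)$. Otherwise, buy a query if $W_n(p)=m_{d_n}(p)-q$. In all other cases, wait.*

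The proof of Theorem 1 is given in Appendix A. Note that (7) and (8) imply $0\le d_K\le\dots\le d_1\le\theta$.

Next, we show how to solve (7). For $\gamma\ge0$, let
$$\Phi_{\gamma,x}(p)=\sup_{0\le\tau<\infty}\Big\{\int_0^\tau e^{-\mu t}\,[\mu m_x(\phi_t(p))-\gamma]\,dt+e^{-\mu\tau}G_x(\phi_\tau(p))\Big\}.\tag{9}$$
Given $\theta>0$, perform the following steps for $n=K,K-1,\dots,1$.

1. Let $w_n^x=\Phi_{\lambda\theta,x}$ if $n=K$, and $w_n^x=T_{\theta,x}(\hat W_{n+1}+x)$ otherwise.
2. Let $\hat d_n$ be the smallest $x\in[0,r]$ with $w_n^x(0)\le x$, or $r$ if there is none.
3. Let $\hat W_n=w_n^{\hat d_n}$.

Then, set $J(\theta)=\mathcal E\hat W_1-\theta$.

**Lemma 1.** *Each map $x\mapsto w_n^x(0)-x$ is continuous and nonincreasing. The function $J$ is strictly decreasing and $J(R_K)=0$. At $\theta=R_K$, the recursion returns the solution in Theorem 1, which is therefore unique.*

The proof of Lemma 1 is given in Appendix B. By the lemma, each scalar above can be located by bisection. The next two theorems describe the resulting policy, with $\theta=R_K$.

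**Theorem 2.** *There are numbers $1\ge s_1\ge\dots\ge s_K>0$ and intervals $Q_n\subset(0,s_n)$, possibly empty, with the following property. At backlog $n\ge1$, the optimal policy of Theorem 1 submits if $p\ge s_n$, buys a query if $p\in Q_n$, and waits otherwise.*

To state the submission rule in terms of the age, define
$$\begin{aligned}a_n&=\lambda\theta-\lambda d_n\mathbb 1\{n<K\}-\mu(1-\pi)(c+d_n),\\ b_n&=\sigma(r+c)+\mu(c+d_n),\\ \delta_n&=\min\Big\{\frac{a_n}{b_n},\ \frac{q}{c+d_n}-(1-\pi)\Big\}.\end{aligned}\tag{10}$$

**Theorem 3.** *There is a critical backlog $n^*\in\{1,\dots,K+1\}$ such that $\delta_n>0$ if and only if $n\ge n^*$. The optimal policy of Theorem 1 submits as follows.*

*(a) For $n\ge n^*$, it is a threshold policy. It submits at once on a free estimate. On a busy estimate of age $u$, it submits if and only if*
$$u\ge\Gamma_n=\frac1\sigma\ln\frac{\pi}{\delta_n}.\tag{11}$$

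*(b) For $1\le n<n^*$, it is a switching policy. It does not submit on a busy estimate. On a free estimate of age $u$, it submits if and only if*
$$u\le\kappa_n=\frac1\sigma\ln\frac{1-\pi}{s_n-\pi}\in[0,\infty].\tag{12}$$

*Moreover, $\kappa_1\le\dots\le\kappa_{n^*-1}$ and $\Gamma_{n^*}\ge\dots\ge\Gamma_K>0$.*

The proofs of Theorems 2 and 3 are given in Appendix C.

**Remark 1.** Let $K=1$, $q=\infty$ and $\mu>0$. Then $d_1$, $a_1/\mu$ and $b_1/(\sigma+\mu)$ are the constants $V_1$, $A$ and $B$ of [1], evaluated at the optimal $\theta$. If $a_1>0$, then (11) is the threshold of [1, Theorem 3]. If $a_1\le0$, then (9) gives, for $p\ge\pi$,
$$W_1(p)-\ell(p)=\Big(\frac{|a_1|}{\mu}-\frac{b_1(p-\pi)}{\sigma+\mu}\Big)^+,$$
and (12) is the switching age of [1, Theorem 4].

We now ask how much revenue the buffer provides. For $x\in[0,r]$, let
$$\Psi(x)=\sup_{0<\tau<\infty}\frac{(r-x)\int_0^\tau\mu e^{-\mu t}\phi_t(0)\,dt+e^{-\mu\tau}\big(G_x(\phi_\tau(0))-x\big)}{\int_0^\tau e^{-\mu t}\,dt}.\tag{13}$$
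One may read $\Psi(x)$ as the profit rate of an RA that never runs out of jobs but pays $x$ for each job it uses.

**Theorem 4.** *The sequence $R_K$ is nondecreasing and converges to*
$$R_\infty=\inf_{0\le x\le r}\Big\{x+\frac{\Psi(x)}{\lambda}\Big\}.\tag{14}$$
*For $K\ge2$, we have $R_\infty-R_K\le\sqrt{2r(r+c)/(K-1)}$.*

The next theorem gives guarantees that do not depend on the parameters.

**Theorem 5.** *Fix $K\ge1$.*

*(a) If $q=\infty$, then $R_K\ge\frac{K}{K+1}R_\infty$. The infimum of $R_K/R_\infty$ over all systems with $q=\infty$ is $\frac K{K+1}$.*

*(b) For every $q$, we have $R_K\ge\frac12R_\infty$. The infimum of $R_K/R_\infty$ over all systems is $\frac12$, and it is approached with $\mu=0$ and finite $q$.*

The proofs of Theorems 4 and 5 are given in Appendices D and E. In particular, under the sampling model of [1], a larger buffer can improve on the unit-buffer optimum by a factor arbitrarily close to two, and never by more.

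## V. Numerical Examples

In this section, we give two examples that can be checked by hand. They show that the features in Theorems 2 and 3 do occur.

In the first example, both policy types appear in one system. Let $q=\infty$ and
$$\frac{\mu(1-\pi)(r+c)}{r}<\lambda<\frac{\mu\beta}{\sigma+\mu}.$$
For instance, take $\alpha=0.1$, $\beta=0.9$, $\mu=1$, $\lambda=0.3$ and $r=c$. Put $\rho=\mu\beta/(\lambda(\sigma+\mu))>1$. Inequalities (18) and (20) below give
$$(K+1)r\ge(K+1)\theta\ge Kr+(\rho-1)K(r-d_1).$$
Hence, $d_1\to r$ and $\theta\to r$ as $K\to\infty$. By (10), we have $a_1<0<a_K$ for all large $K$. The RA then uses a switching policy when it holds one job and a threshold policy when its buffer is full.

In the second example, all four regions of Theorem 2 appear. Let $K=1$, $\mu=0$, $\alpha=0.01$, $\beta=0.99$, $r=5$, $c=45$ and $q=3-\ln4$. Put $d=5-4/0.99$, and consider $\Phi_{1,d}(0)$. The best query time is $\ln4$, with value $d$. The best submission time has value $3.5-\ln49.5<0$. Thus, $\Phi_{1,d}(0)=d$, and the same query time gives $\Phi_{1,x}(0)>x$ for $x<d$.

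Since $d\le\Phi_{1,d}\le5$, continuity gives a $\lambda$ with $\lambda\,\mathcal E\Phi_{1,d}=1$. For this $\lambda$, Lemma 1 yields $\lambda R_1=1$ and $W_1=\Phi_{1,d}$. Then $\delta_1=0.02$ and $s_1=0.97$. The RA waits near $p=0$, buys a query at $p=\phi_{\ln4}(0)=0.7425$, and submits for $p\ge0.97$. On $(0.965,0.97)$, we have $W_1>\ell>m_d-q$, so the RA waits there as well.

## VI. Conclusion

We found the jointly optimal query and submission policy for a two-state MM with Poisson job arrivals, priced queries and any finite buffer. The backlog determines whether a switching rule or a threshold rule is used, and a larger backlog never shrinks the submission region. We also found the exact worst-case cost of a finite buffer, with and without paid queries. Our analysis relies on every submission resetting the belief to the same value. Machines with several busy states, holding costs, and sampling budgets shared by several MMs are not covered here.

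## Appendix A: Proof of Theorem 1

For a Lipschitz function $V$, we write $\dot V$ for $\frac{d}{dt}V(\phi_t(p))$. A relation involving $\dot V$ is meant to hold for almost every $t$ along every trajectory of (2).

**Step 1: A differential form of (5).** Suppose that $W=T_{\theta,x}F$ is Lipschitz. Taking $\tau=0$ gives $W\ge G_x$. Fix $p$, and let $h(\tau)$ be the expression in braces in (5), which is continuous on $[0,\infty]$. Since $\phi_{t+s}=\phi_s\circ\phi_t$,
$$\max_{\tau\ge t}h(\tau)=\int_0^te^{-\nu s}[\mu m_x+\lambda F-\lambda\theta](\phi_s(p))\,ds+e^{-\nu t}W(\phi_t(p)).$$
The left side is nonincreasing in $t$, and it is locally constant wherever it exceeds $h(t)$. Differentiating gives
$$\dot W+\mu(m_x-W)+\lambda(F-W)\le\lambda\theta,\quad\text{with equality where }W>G_x.\tag{15}$$

**Step 2: A fixed point.** Let $\mathcal C$ be the set of tuples $(\theta,W_1,\dots,W_K)$ in which the $W_n$ are convex and nondecreasing on $[0,1]$, and
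$$\ell\le W_K\le\dots\le W_1\le r,\qquad W_1(0)^+\le\theta\le r.$$
Since $\ell(1)=r$, every such $W_n$ has $W_n(1)=r$ and slopes in $[0,r+c]$. Hence, $\mathcal C$ is nonempty, convex, and compact in the uniform norm.

For a tuple in $\mathcal C$, set $d_n=W_n(0)^+$, define $F_n$ as in (7), and let
$$W_n'=T_{\theta,d_n}F_n,\qquad\theta'=(\mathcal EW_1')^+.$$
The new tuple lies in $\mathcal C$ for the following reasons.

- The map $\phi_t$ is affine and increasing, and $m_{d_n}$, $G_{d_n}$ and $F_n$ are convex and nondecreasing. Therefore, so is $W_n'$.
- Since $d_n\le\theta\le r$, the bracket in (5) is at most $\nu r$, and $\ell\le G_{d_n}\le r$. Thus, $\ell\le W_n'\le r$.
- The function $T_{\theta,x}F$ is nondecreasing in $x$ and $F$. Since $d_1\ge\dots\ge d_K\ge0$, we have $F_1\ge\dots\ge F_K$. Thus, $W_1'\ge\dots\ge W_K'$.
- We have $W_1'(0)\le\mathcal EW_1'\le r$.

The map is continuous by (5). By Schauder's theorem, a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point. Fix one.

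**Step 3: The positive parts can be dropped.** Apply (15) to $W_K$, for which $F_K-W_K=0$. Multiplying by $e^{-\mu t}$ and integrating gives
$$W_K\ge\Phi_{\lambda\theta,d_K}.\tag{16}$$
If $\theta=0$, then $W_K(0)\le0$ and $d_K=0$. However, letting $\tau\to\infty$ in (9) shows that $\Phi_{0,0}(0)$ is at least $r\beta/(\sigma+\mu)$ if $\mu>0$, and at least $G_0(\pi)$ if $\mu=0$. It is therefore positive by (3), which contradicts (16). Hence, $\theta=\mathcal EW_1>0$.

Now, suppose that $W_K(0)<0$, so that $d_K=0$. If $W_{n+1}=W_K$, then
$$W_n=T_{\theta,d_n}(W_K+d_n)\le T_{\theta,0}W_K+d_n=W_K+d_n.$$
This gives $W_n(0)<d_n=W_n(0)^+$, so $d_n=0$ and $W_n=W_K$. By induction, $W_1=W_K=T_{\theta,0}W_1$.

Let $e_i=\mathbb E[W_1(\phi_U(i))]$ for $i=0,1$, and note that $\mathbb E[\phi_U(p)]=(\beta+\nu p)/(\nu+\sigma)$. Taking $\tau=\infty$ in (5) gives
$$\nu W_1(i)\ge\mu r\,\frac{\beta+\nu i}{\nu+\sigma}+\lambda(e_i-\theta),\qquad i=0,1.$$
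Add these with weights $1-\omega$ and $\omega$. The last terms cancel because $\theta=\mathcal EW_1$, and we obtain
$$\nu(1-\omega)W_1(0)+\nu\omega r\ge\mu r\,\frac{\beta+\nu\omega}{\nu+\sigma}=\nu\omega r.$$
This contradicts $W_1(0)<0$. Therefore, $W_K(0)\ge0$, and the fixed point satisfies (7) and (8).

**Step 4: Optimality.** We use a standard verification argument. Let $IV(p)=pV(1)+(1-p)V(0)-V(p)$ be the mean change in $V$ caused by an observation.

**Lemma 2.** *Let $K\le\infty$, and let $V_n$ be a Lipschitz function for each possible backlog $n$. Suppose that the $V_n$ are uniformly bounded below, that the differences $V_{n+1}-V_n$ are uniformly bounded, and that*

*(i) $\dot V_n+\mu IV_n+\lambda(V_{n+1}-V_n)\mathbb 1\{n<K\}\le\lambda\theta$,*

*(ii) $\ell+V_{n-1}(0)-V_n\le0$ for $n\ge1$,*

*(iii) $IV_n-q\le0$.*

*Then every causal policy has $R\le\theta$. If $K<\infty$, then $R=\theta$ for any policy that waits, submits and queries only where (i), (ii) and (iii), respectively, hold with equality.*

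*Proof.* Let $Z(t)$ be $V_n(p)$ evaluated at the backlog and belief at time $t$. The left side of (i) is the mean rate at which $Z$ changes through drift, Poisson samples and arrivals. At an action time, the MM is free with conditional probability $p$. The conditional mean of the payment plus the jump of $Z$ is therefore the left side of (ii) for a submission, and of (iii) for a query. Summing these contributions gives
$$\mathbb E[rS(t)-cD(t)-qN_q(t)]+\mathbb E[Z(t)]-Z(0)\le\lambda\theta t,$$
with equality for a policy of the stated kind. Divide by $\lambda t$, and use that $Z$ is bounded below, and is bounded when $K<\infty$. ∎

Take any solution as in Theorem 1, and define $e_0$ and $e_1$ as above. Let
$$V_n=W_n+d_1+\dots+d_{n-1}\quad(n\ge1),$$
$$V_0(p)=\int_0^\infty e^{-\nu t}\big[\lambda W_1(\phi_t(p))-\lambda\theta+\mu v\,\phi_t(p)\big]dt,\qquad v=\frac{\lambda(\nu+\sigma)(e_1-e_0)}{\nu(\sigma+\lambda)}.$$
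Direct integration gives $\nu V_0(0)=\lambda(\mathcal EW_1-\theta)=0$ and $V_0(1)=v$.

For $n\ge1$, we have $V_n-V_{n-1}(0)=W_n$ and $IV_n=m_{d_n}-W_n$. For $1\le n<K$, we also have $V_{n+1}-V_n=F_n-W_n$. Thus, (i) is (15), while (ii) and (iii) together state that $W_n\ge G_{d_n}$.

For $n=0$, differentiating the definition of $V_0$ gives (i) with equality. Moreover,
$$IV_0(p)=\lambda\int_0^\infty e^{-\nu t}\big[pW_1(\phi_t(1))+(1-p)W_1(\phi_t(0))-W_1(\phi_t(p))\big]dt.$$
Convexity and $W_1\ge G_{d_1}$ give $m_{d_1}-q\le W_1\le m_{d_1}$. Since $m_{d_1}$ and $\phi_t$ are affine, the bracket is at most $q$. Thus, (iii) holds for $n=0$.

The policy of Theorem 1 uses only options for which equality holds. It is also admissible. Its action sets are closed and exclude $p=0$, so after the belief is reset to $0$ it waits for at least a fixed positive time, unless a Poisson sample arrives. Each action resets the belief to $0$, either directly or through one immediate submission. Lemma 2 now completes the proof. ∎

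## Appendix B: Proof of Lemma 1

Fix a waiting time $\tau$ and one of the two final actions in $G_x$. The corresponding payoff in $w_n^x$ is affine in $x$, with slope in $[0,1]$. Hence, $w_n^x$ is nondecreasing and 1-Lipschitz in $x$, which proves the first claim. By backward induction, $w_n^x$, $\hat d_n$ and $\hat W_n$ are nonincreasing in $\theta$. Thus, $J$ is strictly decreasing.

Now, let $\theta=R_K$, and take a solution as in Theorem 1. We first show that (16) is an equality. Let $\tau$ be the first time at which the trajectory from $p$ meets $\{W_K=G_{d_K}\}$. Before $\tau$, (15) holds with equality. If $\tau<\infty$, integration shows that $\tau$ attains the value $W_K(p)$ in (9). If $\tau=\infty$ and $\mu>0$, the same holds in the limit. If $\tau=\infty$ and $\mu=0$, then $\dot W_K=\lambda\theta>0$ forever, which is impossible.

By backward induction, we may therefore assume that $w_n^{d_n}=W_n$. It remains to show that $w_n^x(0)>x$ for $x<d_n$. Take a waiting time $\tau$ and a final action that are optimal for $w_n^{d_n}(0)$. Since $G_{d_n}(0)<d_n$, we have $\tau>0$. The slope in $x$ of this payoff is then less than one, unless $\mu=0$ and $\tau=\infty$. A slope below one gives $w_n^x(0)>x$ for $x<d_n$, as required.

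We have already excluded the exceptional case for $n=K$. Suppose that it occurs for some $n<K$. Then $\omega=0$, and (5) reads $d_n=\mathcal EW_{n+1}+d_n-\theta$. Hence, $\mathcal EW_{n+1}=\mathcal EW_1$, and by (8), $W_1=\dots=W_{n+1}$ on $[0,\pi]$.

Since $\tau=\infty$ is optimal, (15) is an equality along the whole trajectory from $0$, where it reads $\dot W_n=\lambda(\theta-d_n)$. Boundedness forces $W_{n+1}=W_n\equiv\theta$ on $[0,\pi]$.

Suppose that $W_j\equiv\theta$ on $[0,\pi]$ for some $j<K$. Equality in (15) near $p=0$ gives $d_{j+1}=\theta$, and so $W_{j+1}\equiv\theta$ on $[0,\pi]$. Continuing in this way, $W_K$ is constant on $[0,\pi]$. Equality in (15) near $p=0$ then gives $\theta=0$, a contradiction.

Thus, $\hat W_n=W_n$ for all $n$, and $J(R_K)=0$. ∎

## Appendix C: Proof of Theorems 2 and 3

Let $Y_n=W_n-\ell$, and set $Y_{K+1}=Y_K$. Each $Y_n$ is convex and nonnegative, with $Y_n(1)=0$ and $Y_n(0)=c+d_n>0$ for $n\le K$. Its zero set is therefore $[s_n,1]$ for some $s_n>0$. Since $0\le Y_{n+1}\le Y_n$, the $s_n$ are nonincreasing.

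Similarly, $W_n-m_{d_n}+q$ is convex and nonnegative, and it is positive at $0$. Its zeros below $s_n$ form an interval $Q_n$. This proves Theorem 2.

To prove Theorem 3, define
$$H_n(p)=\sigma(r+c)(\pi-p)+\mu(1-p)(c+d_n)+\lambda d_n\mathbb 1\{n<K\}-\lambda\theta=b_n(\pi-p)-a_n.$$
Write $e^{-\nu\tau}\ell(\phi_\tau(p))-\ell(p)$ as the integral of its derivative and substitute in (5). This gives
$$Y_n(p)=\max_{\tau\in[0,\infty]}\Big\{\int_0^\tau e^{-\nu t}[H_n+\lambda Y_{n+1}](\phi_t(p))\,dt+e^{-\nu\tau}[G_{d_n}-\ell](\phi_\tau(p))\Big\}.\tag{17}$$
By (10), the two conditions $H_n(p)\le0$ and $G_{d_n}(p)=\ell(p)$ hold together if and only if $p\ge\pi-\delta_n$.

First, suppose that $s_n<\pi$. The trajectory from $s_n$ stays in $[s_n,\pi)$, where $Y_n=Y_{n+1}=0$ and $G_{d_n}=\ell$. Taking small $\tau$ in (17) gives $H_n(s_n)\le0$. Hence, $s_n\ge\pi-\delta_n$, and in particular $\delta_n>0$.

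Conversely, suppose that $\delta_n>0$. Trajectories never leave the interval $[(\pi-\delta_n)^+,1]$. On this interval, $H_n\le0$ and $G_{d_n}=\ell$. Also, $H_n(\pi)<0$. Let $\varepsilon$ be the maximum of $Y_n$ on the interval, attained at $p$, and let $\tau$ be optimal in (17) for this $p$. Since $Y_{n+1}\le Y_n$ and $\lambda\le\nu$,
$$\varepsilon\le\int_0^\tau e^{-\nu t}H_n(\phi_t(p))\,dt+\varepsilon(1-e^{-\nu\tau}).$$
If $\tau=\infty$, the integral is strictly negative, which is impossible. Thus, $\tau<\infty$, and this forces $\varepsilon=0$. Since $s_n>0$, we conclude that $s_n\le\pi-\delta_n$.

We have shown that $s_n<\pi$ if and only if $\delta_n>0$, and that $s_n=\pi-\delta_n$ in this case. As the $s_n$ are nonincreasing, these backlogs form a set $\{n^*,\dots,K\}$, possibly empty. Solving $\phi_u(0)\ge s_n$ and $\phi_u(1)\ge s_n$ for $u$ gives (a) and (b). The orderings of $\Gamma_n$ and $\kappa_n$ follow from that of $s_n$. ∎

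## Appendix D: Proof of Theorem 4

An RA with a larger buffer can imitate any policy for a smaller buffer, because its true backlog never falls below the simulated one. Hence, $R_1\le R_2\le\dots\le R_\infty$. Let $\bar R$ be the right side of (14).

The numerator in (13) is bounded, and it is negative for small $\tau$. Thus, $\Psi$ is finite. Letting $\tau\to\infty$ gives
$$\Psi(x)\ge\frac{\mu\beta}{\sigma+\mu}(r-x)\ge0.\tag{18}$$
Comparing (9) with (13) shows that $\Phi_{\gamma,x}(0)\le x$ if and only if $\gamma\ge\Psi(x)$.

**Upper bound.** Fix $x\in[0,r]$, and let $\gamma=\Psi(x)$ and $\Phi=\Phi_{\gamma,x}$. The function $\Phi$ is convex and nondecreasing, and $G_x\le\Phi\le r$. The argument for (15) gives $\dot\Phi+\mu(m_x-\Phi)\le\gamma$.

Let $\tilde\Phi=\max\{\Phi,x\}$, so that $\tilde\Phi(0)=x$ and $\tilde\Phi(1)=r$. If $\mu>0$, the denominator in (13) is bounded, so $\Phi(0)=x$ and $\tilde\Phi=\Phi$. If $\mu=0$, then $\tilde\Phi(\phi_t(p))-\gamma t$ is the maximum of two nonincreasing functions of $t$. In both cases, $\tilde\Phi$ satisfies the same differential inequality as $\Phi$.

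The functions $V_n=\tilde\Phi+(n-1)x$ therefore satisfy Lemma 2 with $K=\infty$ and $\theta=x+\Psi(x)/\lambda$. Thus, $R_\infty\le\bar R$. This argument does not use (3). If (3) fails, then $\Psi(0)=0$, and so $R_\infty=0$, as stated in Section III.

**Lower bound.** Let $\theta=R_K$ and $\Lambda_n=\min_{[0,\pi]}(F_n-W_n)$. In particular, $\Lambda_K=0$, and $\Lambda_n\le d_n\le\theta$. On $[0,\pi]$, (15) gives
$$\dot W_n+\mu(m_{d_n}-W_n)\le\lambda(\theta-\Lambda_n).$$
Integrating along the trajectory from $0$, as for (16), yields $\Phi_{\lambda(\theta-\Lambda_n),d_n}(0)\le d_n$. Equivalently,
$$\theta\ge\Lambda_n+\frac{\Psi(d_n)}{\lambda},\qquad n=1,\dots,K.\tag{19}$$

For $n<K$, let $\varepsilon_n=\max_{[0,1]}(W_n-W_{n+1})$. Then $\Lambda_n\ge d_n-\varepsilon_n$, and (19) gives $\bar R\le\theta+\varepsilon_n$.

The function $W_n-W_{n+1}$ is nonnegative, is $(r+c)$-Lipschitz, and vanishes at $1$. Its integral over $[0,1]$ is therefore at least $\varepsilon_n^2/(2(r+c))$. By (8), these $K-1$ integrals sum to at most $r$. Hence, some $\varepsilon_n$ is at most $\sqrt{2r(r+c)/(K-1)}$. Together with $R_K\le R_\infty\le\bar R$, this proves the theorem. ∎

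## Appendix E: Proof of Theorem 5

**The bound in (a).** Let $q=\infty$, so that $G_x=\ell$, and put $k_n=H_n+\lambda Y_{n+1}$. Since the slopes of every $W_j$ are at most $r+c$, the function $k_n$ is nonincreasing. For $p\le\pi$, it follows that $k_n(\phi_t(p))$ is nonincreasing in $t$. The best $\tau$ in (17) then collects exactly its positive part:
$$Y_n(p)=\int_0^\infty e^{-\nu t}k_n^+(\phi_t(p))\,dt,\qquad p\in[0,\pi].$$

We claim that $Y_n-Y_{n+1}$ is nonincreasing on $[0,\pi]$. This is trivial for $n=K$. If it holds for $n+1$, then
$$k_n-k_{n+1}=\mu(1-p)(d_n-d_{n+1})+\lambda\big(d_n-d_{n+1}\mathbb 1\{n+1<K\}\big)+\lambda(Y_{n+1}-Y_{n+2})$$
is nonnegative and nonincreasing on $[0,\pi]$. Therefore,
$$k_n^+-k_{n+1}^+=\min\{k_n^+,\ k_n-k_{n+1}\}$$
is nonincreasing there as well. Integrating proves the claim for $n$.

The claim gives $W_n-W_{n+1}\le d_n-d_{n+1}$ on $[0,\pi]$, so $\Lambda_n\ge d_{n+1}$ for $n<K$. Adding the $K$ inequalities (19) to $\theta\ge d_1$, we obtain
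$$(K+1)\theta\ge\sum_{n=1}^K\Big(d_n+\frac{\Psi(d_n)}\lambda\Big)\ge KR_\infty.\tag{20}$$

**Sharpness in (a).** Take $\alpha=\beta=L$, $\lambda=r=c=1$ and $\mu=2$. By (14) and (18), $R_\infty\ge L/(L+1)$. Let $z_n=n/(K+1)$, $\eta=1/(2L)$, $y=(2p-1)^+$ and
$$V_n(p)=\sum_{j=1}^n(1-z_j)+(z_n+\eta)y.$$
Condition (ii) of Lemma 2 holds, because $1-z_n+z_ny\ge y\ge\ell(p)$. Next, $\dot y=-2Ly$ and $p-y\le1/2$. Since $z_{K+1}=1$, for every $n\le K$ the left side of (i) is at most
$$-y+(z_n+\eta)+\Big(1-z_{n+1}+\frac y{K+1}\Big)\le\frac K{K+1}+\eta.$$
Thus, $R_K\le K/(K+1)+1/(2L)$. Letting $L\to\infty$ proves sharpness.

**The bound in (b).** For $K=1$, (19) gives $\theta\ge\Psi(d_1)/\lambda$. Adding $\theta\ge d_1$ gives $2R_1\ge R_\infty$. The bound follows since $R_K\ge R_1$.

**Sharpness in (b).** For large $L$, take
$$\mu=0,\quad\beta=1,\quad\alpha=e^{-L},\quad\lambda=L^{-1/2},\quad r=L,\quad c=e^L,\quad q=L-\sqrt L.$$
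Write $p_u=\phi_u(0)$, and note that $e^{-u}\le1-p_u\le e^{-u}+e^{-L}$. We show that $\lambda R_\infty\ge2-o(1)$ and $\lambda R_K\le1+o(1)$ as $L\to\infty$.

In (13), use a query at $\tau=\ln L$ and a submission at $\tau=L$. These give
$$\Psi(x)\ge\frac{\sqrt L-2-x}{\ln L},\qquad\Psi(x)\ge\frac{L-4-x}{L}.$$
If $x\le\sqrt L-2-2\ln L$, the first bound gives $\Psi(x)\ge2$. Otherwise, the second gives $\lambda x+\Psi(x)\ge2-o(1)$, uniformly in $x$. Hence, $\lambda R_\infty\ge2-o(1)$.

Now, let $\theta=R_K$, and suppose that $\lambda\theta\ge1+\varepsilon$ for some fixed $\varepsilon>0$ and arbitrarily large $L$. Choose $\zeta\in(0,1)$ with $(1+\varepsilon)(1-\zeta)>1$, and let
$$\psi(u)=Le^{\lambda(u-\zeta L)/2}.$$
We have $m_x-q\le\sqrt L$ and $\ell(p_u)\le L-e^{L-u}$. Thus, $G_{d_n}(p_u)\le\sqrt L$ for $u\le L-\ln L$.

For large $L$, waiting from an age $u\le\zeta L$ until the age $L-\ln L$ costs more than $L$ in $W_K=\Phi_{\lambda\theta,d_K}$. Therefore, $W_K(p_u)\le\sqrt L$ for $u\le\zeta L$. For $u>\zeta L$, we have $\psi(u)>r$. It follows that, for all $u$ and $n$,
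$$W_K(p_u)\le\sqrt L+\psi(u),\qquad G_{d_n}(p_u)\le\sqrt L+\psi(u).$$

Here, $U\sim Exp(\lambda)$, so $\mathbb E[\psi(u+U)]=2\psi(u)$. Also, $e^{-\lambda\tau}\psi(u+\tau)\le\psi(u)$. If $W_{n+1}(p_u)\le\sqrt L+C\psi(u)$ for all $u$, then (5) and $d_n\le\theta$ give $W_n(p_u)\le\sqrt L+(2C+1)\psi(u)$. By induction,
$$\theta=\mathbb E[W_1(p_U)]\le\sqrt L+2^{K+1}Le^{-\zeta\sqrt L/2}.$$
This contradicts $\lambda\theta\ge1+\varepsilon$ for large $L$. Hence, $\lambda R_K\le1+o(1)$, and $R_K/R_\infty\to1/2$. ∎
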